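\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\title{Linear Convergence of AdaGrad-Norm from a Single Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Xie, Wu and Ward on the convergence of stochastic AdaGrad-Norm for strongly convex objectives. The original proof uses a concentration inequality to bound the time until the stepsize becomes small, and then starts a contraction argument at that random time. We replace both stages by one potential, which dominates the error and contracts in expectation from the first iteration. Markov's inequality then gives the theorem with no loss in the constants. The argument also shows that the Restricted Uniform Inequality of Gradients (RUIG) is not needed as a hypothesis. We obtain the published statement for every stepsize scale $\eta\ge1$. For $\eta<1$ that statement is false because of a missing factor $\eta$, and we prove the corrected version.
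\end{abstract}

\section{Introduction}
We study the minimization of an average of smooth convex losses,
\[
\min_{x\in\mathbb{R}^d}F(x),\qquad F(x)=\frac1n\sum_{i=1}^nf_i(x),
\]
when $F$ is strongly convex and its minimizer $x^*$ also minimizes each $f_i$. Stochastic gradient descent (SGD) converges linearly on such problems if its stepsize is small compared with $1/L$, where $L$ is the smoothness constant \citep{needell}. The proof has two steps: the squared error contracts in conditional expectation, and Markov's inequality turns this into a tail bound.

AdaGrad \citep{duchi,mcmahan} and its scalar form AdaGrad-Norm \citep{ward} choose the stepsize without knowing $L$. The scalar form uses the stepsize $\eta/b_t$, where $b_t^2$ accumulates the squared gradient norms. For small $b_0$ the error may grow at first, so the SGD proof does not apply.

The main theorem of \citet[Theorem~1]{xie} gives a high-probability rate for every $b_0>0$. Its proof has two stages. In Stage~I, the RUIG assumption and Bernstein's inequality show that large gradients occur often enough to push $b_t$ past $\eta L$. In Stage~II, the SGD argument is run from the crossing time. Two further lemmas bound the error at that time and the later growth of $b_t$, and a union bound joins the stages.

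This is the only proof of the theorem that we know. \citet{adaloss} sharpen the bound for deterministic least squares, but their stochastic results keep RUIG and the same scheme. Without RUIG, sublinear rates are known under interpolation \citep{vaswani} and under strong growth \citep{wang}, and the iterates converge in the deterministic convex case \citep{traore}. \citet{jiang} prove linear rates for adaptive Polyak and line-search stepsizes. \citet{galli} prove tail bounds for rules under which the error never increases, which excludes AdaGrad-Norm with small $b_0$.

We show that the two-step SGD proof works for every $b_0$, once the error is replaced by a suitable upper bound for it.

\paragraph{Notations} The norm is Euclidean, $\log$ is the natural logarithm, and $u_+=\max\{u,0\}$. We write $\Delta_0=\|x_0-x^*\|^2$.

\subsection{Main Contributions}
The proof rests on two deterministic facts.
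\begin{itemize}
\item \textbf{Boundedness.} One telescoping sum bounds both the error and $b_t$ for all time (Lemma~\ref{lem:bound}).
\item \textbf{Contraction.} An explicit function $M_t$ of the error and of $b_t$ obeys the one-step inequality of small-stepsize SGD, however large the actual stepsize is (Lemma~\ref{lem:contract}).
\end{itemize}
We never estimate when $b_t$ crosses a threshold, or whether it does. The count of large gradients, the concentration inequality, the restart at a random time and the union bound all disappear. The results are the following.
\begin{enumerate}
\item Theorem~\ref{thm:xww} is the theorem of \citet{xie}. Both of its cases come from one computation.
\item Theorem~\ref{thm:free} is the stronger statement which that computation gives. It assumes no RUIG and has no failure probability for Stage~I; see Table~\ref{tab}.
\end{enumerate}

\begin{table}[ht]
\centering
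\caption{The two analyses for $b_0\le\eta L$, in the notation of Theorem~\ref{thm:xww}}
\label{tab}
\begin{tabular}{lll}
\toprule
 & \citet{xie} & This paper\\
\midrule
RUIG & required & optional\\[3pt]
Probabilistic tools & Bernstein, Markov, union bound & Markov\\[3pt]
Non-logarithmic part of $T$ & $\dfrac{\eta^2L^2-b_0^2}{\alpha\gamma\epsilon}+\dfrac\delta\gamma$ & $\dfrac{\eta L(\eta L-b_0)}{\max\{\mu L,\alpha\gamma\}\,\epsilon}$\\[10pt]
Failure probability & $\delta_h+\exp\bigl(-\frac{\delta^2}{2(N\gamma(1-\gamma)+\delta)}\bigr)$ & $\delta_h$\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients come from earlier work. Lemma~\ref{lem:bound} merges Lemmas~3 and~4 of \citet{xie}, which build on \citet{ward}. The small-stepsize half of Lemma~\ref{lem:contract} is their Stage~II inequality with a lower threshold. Weighting the distance identity by $b_{t+1}$ is the classical device of AdaGrad regret bounds \citep{duchi,mcmahan}, and exponentiating a drift to bound a hitting time is also classical \citep{hajek}. The new step is to apply this weighting to the \emph{logarithm} of the error, which produces $M_t$. None of these earlier results is used without proof.

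\section{Problem Setup}\label{sec:setup}
Fix $x_0\in\mathbb{R}^d$, parameters $\eta,b_0>0$ and an accuracy $\epsilon>0$. Let $\xi_0,\xi_1,\dots$ be independent copies of a random index $\xi$ with $\E\nabla f_\xi(x)=\nabla F(x)$. The index set may be infinite, and we ignore null events throughout. AdaGrad-Norm is the recursion
\[
G_t=\nabla f_{\xi_t}(x_t),\qquad b_{t+1}^2=b_t^2+\|G_t\|^2,\qquad x_{t+1}=x_t-\frac{\eta}{b_{t+1}}G_t .
\]

\paragraph{Assumptions} The hypotheses of \citet{xie} in the stochastic setting are these.
\begin{enumerate}
\item[(A1)] \textbf{Strong convexity:} $\langle\nabla F(x)-\nabla F(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$, where $\mu>0$.
\item[(A2)] \textbf{Smoothness:} every $\nabla f_i$ is $L$-Lipschitz.
\item[(A3)] \textbf{RUIG:} there are $\alpha,\gamma>0$ such that $\P(\|\nabla f_\xi(x)\|^2\ge\alpha\|x-x^*\|^2)\ge\gamma$ whenever $\|x-x^*\|^2>\epsilon$.
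\item[(A4)] \textbf{Convexity and interpolation:} every $f_i$ is convex, and $\nabla f_\xi(x^*)=0$ almost surely.
\end{enumerate}
In (A3) one pair $(\alpha,\gamma)$ serves for all such $x$, which is how the original theorem uses it.

Write $r_t=\|x_t-x^*\|^2$ and $h_t=\langle G_t,x_t-x^*\rangle$. We use three standard relations:
\begin{gather}
r_{t+1}=r_t-\frac{2\eta h_t}{b_{t+1}}+\frac{\eta^2\|G_t\|^2}{b_{t+1}^2},\label{eq:r}\\
\|G_t\|^2/L\le h_t\le Lr_t,\label{eq:h}\\
b_{t+1}-b_t\le\frac{\|G_t\|^2}{b_{t+1}}\le2(b_{t+1}-b_t).\label{eq:b}
\end{gather}
The first expands a square, and the third follows from $\|G_t\|^2=(b_{t+1}-b_t)(b_{t+1}+b_t)$. The upper bound in \eqref{eq:h} follows from Cauchy--Schwarz and $\|G_t\|\le L\|x_t-x^*\|$. The lower bound is co-coercivity \citep[Theorem~2.1.5]{nesterov}: if $f$ is convex, $\nabla f$ is $L$-Lipschitz and $\nabla f(x^*)=0$, then $\|\nabla f(x)\|^2\le L\langle\nabla f(x),x-x^*\rangle$.\footnote{With $g=\nabla f(x)$, convexity and smoothness give
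$f(x)+\langle g,x^*+g/L-x\rangle\le f(x^*+g/L)\le f(x^*)+\frac{\|g\|^2}{2L}\le f(x-g/L)+\frac{\|g\|^2}{2L}\le f(x)$. Compare the two ends.}

\section{The Role of RUIG}\label{sec:ruig}
Assumptions (A1) and (A3) enter our proof only through the number
\[
m=\inf_{\|x-x^*\|^2>\epsilon}\frac{\langle\nabla F(x),x-x^*\rangle}{\|x-x^*\|^2}.
\]
This is the restricted secant constant of \citet{zhang}, taken outside the target ball.

\begin{lemma}\label{lem:m}
\textbf{(Lower bounds for $m$)} Assume (A2) and (A4). Then (A1) implies $m\ge\mu$, and (A3) implies $m\ge\alpha\gamma/L$.
\end{lemma}

Thus RUIG is one way to estimate a quantity that strong convexity already makes positive. It can be the weaker way.

\paragraph{Example. Quadratic Function} Let $n=1$ and $F(x)=\frac12x^\top Ax$, where $A$ is symmetric with extreme eigenvalues $\mu$ and $L$. Testing (A3) along an eigenvector for $\mu$ gives $\alpha\gamma/L\le\mu^2/L$, whereas $m=\mu$.

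\section{Linear Convergence Rates}\label{sec:rates}
We keep the constants of \citet{xie}:
\[
\begin{array}{lll}
\text{Case 1 }(b_0>\eta L):&\Delta=\Delta_0,&B=b_0+L\Delta/\eta;\\[4pt]
\text{Case 2 }(b_0\le\eta L):&\Delta=\Delta_0+\eta^2\bigl(1+\log(\eta^2L^2/b_0^2)\bigr),&B=\eta L+L\Delta/\eta.
\end{array}
\]
In Case~2 we have $\Delta\ge\eta^2$, and hence $B\ge2\eta L$. We assume $\epsilon<\Delta$, since otherwise every iterate is accurate enough by Lemma~\ref{lem:bound}. The proofs are in the appendices.

\begin{theorem}\label{thm:xww}
\textbf{(Convergence under RUIG; Xie, Wu and Ward)} Assume (A1)--(A4), and let $\delta_h\in(0,1)$ and $\delta>0$.

\textbf{Case 1:} If $b_0>\eta L$, then $\|x_T-x^*\|^2\le\epsilon$ with probability at least $1-\delta_h$ for every integer
\[
T\ge\frac{b_0+L\Delta_0/\eta}{\eta\mu}\log\frac{\Delta_0}{\epsilon\delta_h}.
\]

\textbf{Case 2:} If $b_0\le\eta L$, then $\min_{0\le t\le T}\|x_t-x^*\|^2\le\epsilon$ with probability at least $1-\delta_h-\exp\bigl(-\frac{\delta^2}{2(N\gamma(1-\gamma)+\delta)}\bigr)$ for every integer
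\[
T\ge\frac{\eta^2L^2-b_0^2}{\alpha\gamma\epsilon}+\frac\delta\gamma+\frac{L(\eta+\Delta/\eta)}{\eta\mu}\log\frac{\Delta}{\epsilon\delta_h},
\]
where $N=\bigl\lceil\frac{\eta^2L^2-b_0^2}{\alpha\gamma\epsilon}+\frac\delta\gamma\bigr\rceil$.
\end{theorem}

\begin{remark}\label{rem:eta}
The published statement has $\mu$ in place of $\eta\mu$, and it takes $T$ to be the ceiling of the bound plus one. For $\eta\ge1$ it therefore follows from Theorem~\ref{thm:xww}. For each $\eta<1$ it is false; see Appendix~\ref{app:eta}. The factor is lost in Appendix~A of \citet{xie}, where a product of terms $1-\mu\eta/b_{\max}$ is bounded by $\exp(-\mu l/b_{\max})$.
\end{remark}

We deduce Theorem~\ref{thm:xww} from a single bound that covers both cases.

\begin{theorem}\label{thm:free}
\textbf{(Convergence without RUIG)} Assume (A1), (A2) and (A4), and let $\delta_h\in(0,1)$. For any $\eta,b_0>0$, we have $\min_{0\le t\le T}\|x_t-x^*\|^2\le\epsilon$ with probability at least $1-\delta_h$ for every integer
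\begin{equation}\label{eq:T}
T\ge\frac{\eta(\eta L-b_0)_+}{m\epsilon}+\frac{B}{\eta m}\log\frac{\Delta}{\epsilon\delta_h}.
\end{equation}
In Case~1 the minimum is attained at $t=T$.
\end{theorem}

\section{One-Potential Framework}\label{sec:frame}
The two lemmas of this section use only (A2) and (A4), and they hold along every sample path.

\subsection{Upper Bounds on $r_t$ and $b_t$}
\begin{lemma}\label{lem:bound}
\textbf{(Joint upper bound)} For all $t\ge0$,
\[
r_t+\frac\eta L(b_t-b_0)\le\Delta .
\]
In particular, $r_t\le\Delta$ and $b_t\le B$.
\end{lemma}

\subsection{Contraction of the Potential}
A step can increase the error only by also increasing $b_t$. Indeed, when $r_t>\epsilon$, relations \eqref{eq:r} and \eqref{eq:b} and the inequality $\log u\le u-1$ give
\[
b_{t+1}\log\frac{r_{t+1}}{r_t}\le-\frac{2\eta h_t}{r_t}+\frac{2\eta^2}{\epsilon}(b_{t+1}-b_t).
\]
This suggests following the exponential of $b_t\log(r_t/\Delta)-2\eta^2b_t/\epsilon$ while $b_t$ is small. Set $C=2\eta L/3$ and $\lambda=3/(4B)$, and define
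\[
M_t=\begin{cases}
\Delta\,(r_t/\Delta)^{\lambda b_t}\exp\bigl(2\lambda\eta^2(C-b_t)/\epsilon\bigr)&\text{if }b_t\le C,\\[2pt]
r_t&\text{if }b_t>C.
\end{cases}
\]
The values of $C$ and $\lambda$ are chosen so that no constant is lost in Theorem~\ref{thm:xww}. Lemma~\ref{lem:bound} gives $r_t/\Delta\le1$ and $\lambda b_t\le1$, and $2\lambda(C-b_0)=(\eta L-\frac32b_0)/B$. Therefore
\begin{equation}\label{eq:M}
M_t\ge r_t,\qquad M_0\le\Delta\exp\Bigl(\frac{\eta^2(\eta L-b_0)_+}{B\epsilon}\Bigr).
\end{equation}

\begin{lemma}\label{lem:contract}
\textbf{(Contraction at any stepsize)} If $r_t>\epsilon$, then
\[
M_{t+1}\le(1-a_t)M_t,\qquad\text{where }a_t=\frac{\eta h_t}{Br_t}.
\]
\end{lemma}

The quantity $a_t$ is linear in $G_t$ and does not involve $b_{t+1}$. Its conditional mean is thus at least $\eta m/B$, and this is all we need to know about the distribution of the gradients.

\section{Discussions}
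The long early steps of AdaGrad-Norm affect the analysis only through the starting value $M_0$. The exponential factor in \eqref{eq:M} becomes the $1/\epsilon$ term in \eqref{eq:T}, and it equals one when $b_0\ge\eta L$. This is why the two cases of Theorem~\ref{thm:xww} share a proof.

We have treated the stochastic theorem of \citet{xie}, and not their separate full-gradient theorems. Convexity of the individual losses is used through \eqref{eq:h}. It would be interesting to know whether a similar potential, built from $F(x_t)-F(x^*)$, handles stochastic non-convex problems under the Polyak--\L ojasiewicz inequality.

\appendix
\section*{Supplementary Material}
Appendix~\ref{app:thm} derives the theorems from the lemmas, and Appendix~\ref{app:lem} proves the lemmas. Appendix~\ref{app:eta} justifies Remark~\ref{rem:eta} and is not used in the proofs.

\section{Proof of Theorems \ref{thm:xww} and \ref{thm:free}}\label{app:thm}
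\subsection{Proof of Theorem \ref{thm:free}}
Let $E_t$ be the event that $r_0,\dots,r_t$ all exceed $\epsilon$. The samples $\xi_0,\dots,\xi_{t-1}$ determine $x_t$, $M_t$ and $E_t$, and on $E_t$ we have
\[
\E[a_t\mid\xi_0,\dots,\xi_{t-1}]=\frac{\eta\langle\nabla F(x_t),x_t-x^*\rangle}{Br_t}\ge\frac{\eta m}{B}.
\]
Since $E_{t+1}\subseteq E_t$, Lemma~\ref{lem:contract} gives
\[
\E[M_{t+1}\mathbf 1_{E_{t+1}}]\le\E[(1-a_t)M_t\mathbf 1_{E_t}]\le e^{-\eta m/B}\,\E[M_t\mathbf 1_{E_t}].
\]
On $E_T$ we have $M_T\ge r_T>\epsilon$. By Markov's inequality and \eqref{eq:M},
\[
\P(E_T)\le\frac{M_0}{\epsilon}e^{-\eta mT/B}\le\frac\Delta\epsilon\exp\Bigl(\frac{\eta^2(\eta L-b_0)_+}{B\epsilon}-\frac{\eta mT}{B}\Bigr),
\]
which is at most $\delta_h$ under \eqref{eq:T}. In Case~1 every $b_{t+1}$ exceeds $\eta L$, so $r_t$ is nonincreasing by \eqref{eq:r} and \eqref{eq:h}. \qed

\subsection{Proof of Theorem \ref{thm:xww}}
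By Lemma~\ref{lem:m}, $B/(\eta m)\le B/(\eta\mu)$. The first term of \eqref{eq:T} vanishes in Case~1. In Case~2 the same lemma gives
\[
\frac{\eta(\eta L-b_0)}{m\epsilon}\le\frac{\eta L(\eta L-b_0)}{\alpha\gamma\epsilon}\le\frac{\eta^2L^2-b_0^2}{\alpha\gamma\epsilon}.
\]
So in both cases $T$ satisfies \eqref{eq:T}, and Theorem~\ref{thm:free} applies. \qed

\section{Proof of Lemmas}\label{app:lem}
\subsection{Proof of Lemma \ref{lem:m}}
Taking $y=x^*$ in (A1) gives $m\ge\mu$. If $\|x-x^*\|^2>\epsilon$, then co-coercivity and (A3) give
\[
\langle\nabla F(x),x-x^*\rangle=\E\langle\nabla f_\xi(x),x-x^*\rangle\ge\frac{\E\|\nabla f_\xi(x)\|^2}{L}\ge\frac{\alpha\gamma}{L}\|x-x^*\|^2 .
\]
Hence $m\ge\alpha\gamma/L$. \qed

\subsection{Proof of Lemma \ref{lem:bound}}
By \eqref{eq:r} and the left inequalities of \eqref{eq:h} and \eqref{eq:b},
\[
r_{t+1}-r_t+\frac\eta L(b_{t+1}-b_t)\le\eta^2\frac{\|G_t\|^2}{b_{t+1}^2}\Bigl(1-\frac{b_{t+1}}{\eta L}\Bigr).
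\]
The right side is nonpositive if $b_{t+1}>\eta L$. Otherwise it is at most
\[
\eta^2(1-b_t^2/b_{t+1}^2)\le\eta^2\log(b_{t+1}^2/b_t^2).
\]
Steps of the second kind do not occur in Case~1. In Case~2 they form an initial segment, because $b_t$ is nondecreasing, and their logarithms telescope to at most $\log(\eta^2L^2/b_0^2)$. Summing over the steps proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:contract}}
Suppose first that $b_{t+1}>C$. By \eqref{eq:r} and \eqref{eq:h},
\[
r_{t+1}\le r_t-\frac{\eta h_t}{b_{t+1}}\Bigl(2-\frac{\eta L}{b_{t+1}}\Bigr)\le r_t-\frac{\eta h_t}{B}=(1-a_t)r_t .
\]
For the second inequality, if $b_{t+1}>\eta L$, then the bracket is at least $1$ and $b_{t+1}\le B$. If $C<b_{t+1}\le\eta L$, then we are in Case~2, the bracket is at least $1/2$, and $b_{t+1}\le B/2$. The display also shows that $1-a_t\ge0$. Since $M_{t+1}=r_{t+1}$ and $r_t\le M_t$, the claim follows.

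Suppose now that $b_{t+1}\le C$, so that also $b_t\le C$. Because $r_t\le\Delta$, we have $(r_t/\Delta)^{\lambda b_t}\ge(r_t/\Delta)^{\lambda b_{t+1}}$. Hence
\begin{align*}
\frac{M_{t+1}}{M_t}
&\le\Bigl(\frac{r_{t+1}}{r_t}\Bigr)^{\lambda b_{t+1}}\exp\Bigl(-\frac{2\lambda\eta^2(b_{t+1}-b_t)}{\epsilon}\Bigr)\\
&\le\exp\Bigl(\frac{\lambda}{r_t}\Bigl[b_{t+1}(r_{t+1}-r_t)-\frac{\eta^2\|G_t\|^2}{b_{t+1}}\Bigr]\Bigr)\\
&=\exp\Bigl(-\frac{2\lambda\eta h_t}{r_t}\Bigr)=e^{-3a_t/2}.
\end{align*}
The second line uses $u\le e^{u-1}$, the right inequality of \eqref{eq:b}, and $r_t>\epsilon$. The third line is \eqref{eq:r}. We are in Case~2, so \eqref{eq:h} gives $0\le a_t\le\eta L/B\le1/2$. Finally, $e^{-3a/2}\le1-a$ on $[0,1/2]$, because the left side is convex and the inequality holds at both endpoints ($\log2<3/4$). \qed

\section{The Factor $\eta$ in Theorem \ref{thm:xww}}\label{app:eta}
In this appendix $d=1$, and $T$ is the published iteration count described in Remark~\ref{rem:eta}.

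\paragraph{Case 1 fails for every $\eta<1$.}
We use the event that all sampled gradients vanish, which also drives the lower bound of \citet{galli}. Choose $b_0>\eta$ and $x_0\ne0$ with $c=b_0+x_0^2/\eta<1$. Then choose $n\ge2$ with $c'=cn/(n-1)<1$. Let $f_1(x)=x^2/2$ and $f_2=\dots=f_n=0$, with $\xi$ uniform. Assumptions (A1)--(A4) hold with $L=\alpha=1$ and $\mu=\gamma=1/n$.

For $\epsilon=x_0^2/2$, the published count satisfies $T\le cn\log(2/\delta_h)+2$. If the index $1$ is never drawn, then $x_T=x_0$. Therefore
\[
\P(r_T>\epsilon)\ge(1-1/n)^T\ge e^{-T/(n-1)}\ge e^{-2}(\delta_h/2)^{c'}.
\]
Since $c'<1$, this exceeds $\delta_h$ when $\delta_h$ is small.

\paragraph{Case 2 fails for small $\eta$.}
Let $n=1$ and $F(x)=x^2/2$, so that $L=\mu=\alpha=\gamma=1$. Take $x_0=1$, $b_0=\eta$, $\epsilon=1/4$, $\delta_h=1/2$ and $\delta=4$. The published statement promises success with probability at least $1/2-e^{-2}>0$, and $T=O(1/\eta)$ as $\eta\to0$.

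The iterates are deterministic, positive and decreasing, so $b_{t+1}\ge\sqrt{t+1}\,x_t$. Thus $x_t-x_{t+1}\le\eta/\sqrt{t+1}$, and
\[
\min_{0\le t\le T}x_t\ge1-2\eta\sqrt T=1-O(\sqrt\eta).
\]
For small $\eta$ this exceeds $1/2$, so no iterate up to time $T$ has $r_t\le\epsilon$.

\end{document}
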